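# The Satisfiability Problem for PCTL with One Proposition and One Non-Trivial Threshold is Highly Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chodil and Kučera proved that PCTL satisfiability is highly undecidable, using six mutually adjusted probability thresholds and an unbounded supply of atomic propositions. We ask how the problem depends on the thresholds. Consider the formulae built by Boolean connectives from one proposition, "terminated", and one operator, "eventually, with probability exactly $r$". For every real $r\in(0,1)$, we show that their satisfiability is $\Sigma^1_1$-hard and their finite satisfiability is $\Sigma^0_1$-hard. Hence, PCTL with all comparisons and a prescribed set of thresholds is decidable iff the set is contained in $\{0,1\}$. Over Markov chains where termination is permanent, we also characterize the sets of thresholds at which a fixed formula is satisfiable. They are exactly the $\Sigma^1_1$ subsets of $(0,1)$. For finite models, they are exactly the recursively enumerable unions of semialgebraic sets.

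## 1 Introduction

The undecidability of first-order logic was followed by two long lines of research. One asks how little syntax is needed for undecidability. The other asks which sets of numbers are *spectra*, i.e., sets of sizes of the finite models of a sentence [9].

Probabilistic CTL (PCTL) [8] specifies Markov chains by comparing the probabilities of temporal events with numerical *thresholds*. Chodil and Kučera [6] proved that its satisfiability problem is $\Sigma^1_1$-hard, even for the path connectives $\mathbf F$ and $\mathbf G$. Besides $0$ and $1$, their formulae use six thresholds $\lambda,\beta,\delta,\varrho,z_1,z_2$. These are tied together by conditions such as $\beta(1-\beta)=\lambda<\frac14$ and $2(\lambda+\delta+z_1+z_2)<1$. The formulae also use many *markers*, i.e., propositions that stay true once they become true.

This suggests analogues of both classical questions. Does undecidability need a coincidence between several numbers, or does it persist with a single threshold $r$ that we are not free to choose? And if a formula is fixed while $r$ varies, what can the set of thresholds at which it is satisfiable look like? We answer both questions, using a single marker.

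**Related work.** With thresholds $0$ and $1$ only, satisfiability and finite satisfiability are EXPTIME-complete [1]. Decidability results for general thresholds restrict the time horizon [3] or the way operators are combined [4, 10]. Undecidability was established in [5, 6]. The closest result to our second question is in [5], which gives fixed parameterized formulae whose rational instances have an undecidable satisfiability problem. That construction combines the parameters with further tuned constants. We are not aware of earlier work on a single arbitrary threshold, or of a characterization of the admissible parameter sets.

**Our contribution.** Let $\mathcal L$ be the logic with one proposition $h$, Boolean connectives, and the single operator $\mathbf F_{=r}$. In particular, $\mathcal L$ has no qualitative operators such as $\mathbf G_{=1}$.

- For every real $r\in(0,1)$, satisfiability for $\mathcal L$ is $\Sigma^1_1$-hard and finite satisfiability is $\Sigma^0_1$-hard, by reductions that do not depend on $r$ (Theorem 8). This holds whether or not $h$ is required to be a marker. Together with [1], it determines exactly which sets of thresholds make PCTL decidable.
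- When $h$ is a marker, a formula of $\mathcal L$ can be made satisfiable on any prescribed $\Sigma^1_1$ set of thresholds. At the same time, it can be made finitely satisfiable on any prescribed recursively enumerable union of semialgebraic subsets of that set. Nothing else is possible (Theorem 10). For example, one formula is satisfiable iff $r=1/\pi$, and another iff $r$ is transcendental.

Unlike the formulae of [6], ours have unbounded nesting depth. This is unavoidable, since $\mathcal L$ has only finitely many inequivalent formulae of each depth.

The main technical idea is to store data in small *deviations* of probabilities from the threshold. These deviations can be subjected to arbitrary homogeneous integer linear equations, whatever the value of $r$ is.

Two ideas are taken from [5, 6]: integers should be represented by extreme points of a convex set, and two probabilities can be equated by padding both to the same constant. Replacing propositions by formulae of growing depth is familiar from modal logic [2, 7]. The balancing conditions of Section 5.2 are reminiscent of Scott's cancellation conditions [13].

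## 2 Preliminaries

### 2.1 PCTL with One Threshold

A Markov chain has finitely or countably many states, real transition probabilities, and a valuation of atomic propositions. We write $\mathbb P_s(\mathbf F\varphi)$ for the probability that a run from $s$ visits a state satisfying $\varphi$. The initial state counts as visited, and every state is reachable from itself.

The formulae of $\mathcal L$ are given by
$$\varphi ::= h \mid \neg\varphi \mid \varphi\wedge\varphi \mid \Diamond\varphi .$$
At a threshold $r\in(0,1)$, we put $s\models\Diamond\varphi$ iff $\mathbb P_s(\mathbf F\varphi)=r$. For rational $r$, this is a fragment of PCTL. Since $r$ is not part of the syntax, satisfiability is also a well-defined problem for irrational $r$.

A *halting chain* is a Markov chain in which all successors of $h$-states are $h$-states. Its runs need not reach $h$. The *spectrum* $\mathit{Spec}(\varphi)$ is the set of all $r\in(0,1)$ at which $\varphi$ holds in some state of a halting chain. The *finite spectrum* $\mathit{FSpec}(\varphi)$ is defined in the same way for finite halting chains.

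We abbreviate
$$\langle\varphi\rangle\equiv\Diamond(h\vee\varphi).$$
A formula is *guarded* if $\Diamond$ occurs only in this form. By structural induction, making all $h$-states absorbing does not change the truth of guarded formulae. Hence, a guarded formula has a (finite) model iff it has a (finite) halting model.

### 2.2 Trees of Polynomials

A set $A\subseteq(0,1)$ is $\Sigma^1_1$ if it is the projection of an effectively closed subset of $(0,1)\times\mathbb N^{\mathbb N}$ [11]. A set $B\subseteq(0,1)$ is *enumerably semialgebraic* if it is the union of a recursively enumerable family of sets, each given by a Boolean combination of integer polynomial inequalities.

We view the positive integers as a binary tree with root $1$, where $n$ has the children $2n$ and $2n+1$. A *tree of polynomials* $\mathcal T$ consists of two primitive recursive sequences $P_n,Z_n\in\mathbb Z[t]$. A path from the root is *open at $r$* if $P_n(r)>0$ for all its nodes $n$. We define two subsets of $(0,1)$:

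- $r\in\mathit{Fin}(\mathcal T)$ iff some finite path open at $r$ ends in a node $n$ with $Z_n(r)=0$;
- $r\in\mathit{Inf}(\mathcal T)$ iff some infinite path open at $r$ has infinitely many odd nodes.

The tree is *constant* if all its polynomials are constant. Each of the two sets is then either empty or $(0,1)$. The following routine normal form is proven in Appendix A.

**Proposition 1.**

(a) *Given a $\Sigma^1_1$ set $A$ and an enumerably semialgebraic set $B$, one can compute $\mathcal T$ with $\mathit{Inf}(\mathcal T)=A$ and $\mathit{Fin}(\mathcal T)=B$.*

(b) *For constant trees, non-emptiness of $\mathit{Inf}(\mathcal T)\cup\mathit{Fin}(\mathcal T)$ is $\Sigma^1_1$-hard, and non-emptiness of $\mathit{Fin}(\mathcal T)$ is $\Sigma^0_1$-hard.*

## 3 Simulating Linear Clauses by PCTL

As observed in [6], a formula controls only weighted sums of the probabilities found in later states. We introduce an intermediate language that has this limitation built in.

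A *clause system* $\Pi$ has finitely many *predicates*, each taking a real vector of fixed dimension. One of them is $\mathit{Start}$. The unary predicate $\mathit{Pos}$ and the binary predicate $\mathit{Mul}$ are *basic*. The latter may be absent. The system has finitely many *clauses*
$$q(\ell_0 z)\ \leftarrow\ q_1(\ell_1z),\ldots,q_k(\ell_kz),$$
where $k\ge1$, the predicate $q$ is not basic, $z$ is a tuple of real variables, and the $\ell_i$ are integer matrices. An *instance* of the clause is obtained by choosing a value for $z$.

For a set $T$ of vectors, let $T^+$ be the set of all non-empty finite sums of positive multiples of elements of $T$. Note that $T^{++}=T^+$.

**Definition 2.** Let $r\in(0,1)$. An *$r$-solution* of $\Pi$ assigns a set $T_q$ of vectors to every predicate so that:

- $T_{\mathit{Pos}}\subseteq(0,\infty)$ and $T_{\mathit{Mul}}\subseteq\{(x,rx)\mid x>0\}$;
- for every non-basic $q$ and $v\in T_q$, there is an instance $q(v)\leftarrow q_1(v_1),\ldots,q_k(v_k)$ with $v_i\in T_{q_i}^+$ for all $i$.

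The solution is *finite* if all $T_q$ are finite.

An *$r$-derivation* is a finite or infinite tree labeled by atoms $q(v)$ with $v\neq0$. Its leaves have the form $\mathit{Pos}(x)$ or $\mathit{Mul}(x,rx)$ with $x>0$. Every other node forms an instance of a clause together with its children. A derivation is *$\rho$-small* if $\|v\|_\infty\le\rho^{n+1}$ at every node of depth $n$.

Multiplying all vectors of a derivation by a positive number yields a derivation. The connection to $\mathcal L$ is as follows.

**Proposition 3.** *Given $\Pi$, one can compute $\varphi_\Pi\in\mathcal L$ such that the following holds for every $r\in(0,1)$.*

(a) *If $\varphi_\Pi$ has a (finite) halting model at $r$, then $\Pi$ has a (finite) $r$-solution with $T_{\mathit{Start}}\ne\emptyset$.*

(b) *If for every $\rho\in(0,1)$ some $\mathit{Start}$-atom has a (finite) $\rho$-small $r$-derivation, then $\varphi_\Pi$ has a (finite) halting model at $r$.*

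*If $\mathit{Mul}$ is absent from $\Pi$, then $\varphi_\Pi$ is guarded.*

The formula is constructed in Section 5. To use it, we need systems where taking sums in (a) does no harm, and whose vectors can shrink as fast as (b) demands. The next section obtains both properties from one convexity argument.

## 4 Representing Non-Negative Integers by Rays in $\mathbb R^3$

An integer $n\ge0$ is represented by the positive multiples of $\bar n=(1,n,n^2)$. The invertible linear maps
$$\mathit{Inc}(m,x,y)=(m,\;x+m,\;y+2x+m),\qquad \mathit{Dbl}(m,x,y)=(m,\;2x,\;4y)$$
send $\bar n$ to $\overline{n+1}$ and $\overline{2n}$, respectively. Subscripts of a triple denote its coordinates. The predicate $\mathit{Num}$ has two clauses:
$$\mathit{Num}(m,0,0)\leftarrow\mathit{Pos}(m),$$
$$\mathit{Num}(\mathit{Inc}\,u)\leftarrow\mathit{Num}(u),\ \mathit{Pos}(u_1),\ \mathit{Pos}((\mathit{Inc}\,u)_3).$$
Clearly, every $\mathit{Num}(\bar n)$ has a finite derivation.

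**Lemma 4.** *In every solution, if a multiple of $\bar n$ is a finite sum of elements of $T_{\mathit{Num}}^+$, then every summand is a positive multiple of $\bar n$.*

*Proof.* Let $\lambda_n(u)=u_3-2nu_2+n^2u_1$. Then $\lambda_n(\bar n)=0$ and $\lambda_{n+1}(\mathit{Inc}\,u)=\lambda_n(u)$. It suffices to show that $\lambda_n\ge0$ on $T^+_{\mathit{Num}}$, with equality only at positive multiples of $\bar n$. This property is preserved by positive combinations, so we only need to check it for $v\in T_{\mathit{Num}}$.

We use induction on $n$. If $v$ is justified by the first clause, then $v=m\bar0$ with $m>0$, and $\lambda_n(v)=n^2m$. Otherwise, $v=\mathit{Inc}\,u$ with $u\in T^+_{\mathit{Num}}$ and $\lambda_0(v)=v_3>0$. This settles $n=0$. For $n\ge1$, apply the induction hypothesis to $\lambda_n(v)=\lambda_{n-1}(u)$. ∎

Let $F:\mathbb N^k\to\mathbb R^j$, where $k\ge1$ and $F$ may depend on $r$. A predicate $q$ *computes* $F$ if for all $r$ and $n=(n_1,\ldots,n_k)$:

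1. in every $r$-solution, $(m\bar n_1,\ldots,m\bar n_k,\alpha)\in T_q^+$ implies $\alpha=mF(n)$;
2. the atom $q(\bar n_1,\ldots,\bar n_k,F(n))$ has a finite $r$-derivation.

**Lemma 5.** *For every primitive recursive sequence $P_n\in\mathbb Z[t]$, one can construct clauses computing $n\mapsto P_n(r)$. For a sequence of constants, $\mathit{Mul}$ is not needed.*

*Proof.* We adopt two conventions for the clauses below. The input triples in the head share their first coordinate $m$. For each of these triples $u$, the body implicitly contains $\mathit{Num}(u)$.

Suppose a vector as in condition 1 is a positive combination of elements of $T_q$. By Lemma 4, each of these elements has the inputs $m'\bar n_1,\ldots,m'\bar n_k$ for some $m'>0$. By linearity, it therefore suffices to verify condition 1, for each $n$, for elements of $T_q$ with $m>0$.

We first compute $n\mapsto\overline{f(n)}$ for every primitive recursive $f$. A dummy parameter lets us avoid functions without arguments. Write $\mathbf u=(u^1,\ldots,u^k)$. Zero, successor, and projections are computed by the clauses with heads $q(u,m\bar0)$, $q(u,\mathit{Inc}\,u)$, and $q(\mathbf u,u^i)$. Composition is computed by
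$$q(\mathbf u,\alpha)\leftarrow q_1(\mathbf u,w^1),\ldots,q_j(\mathbf u,w^j),\ q_0(w^1,\ldots,w^j,\alpha).$$
Indeed, condition 1 for $q_1,\ldots,q_j$ determines the $w^i$, and then condition 1 for $q_0$ determines $\alpha$. Primitive recursion with base $q_0$ and step $q_1$ is computed by
$$q(m\bar0,\mathbf u,w)\leftarrow q_0(\mathbf u,w),$$
$$q(\mathit{Inc}\,v,\mathbf u,w)\leftarrow \mathit{Pos}((\mathit{Inc}\,v)_3),\ q(v,\mathbf u,w'),\ q_1(v,\mathbf u,w',w).$$
If the first input is $m\bar 0$, only the first clause applies. If it is $m\,\overline{i+1}$, only the second applies, and $v=m\bar i$. Condition 1 follows by induction on $i$. In all cases, the usual evaluation of the function gives the derivation required by condition 2.

Now let $q_a$ compute $\overline{a(i,n)}$. The same induction shows that the clauses
$$q(m\bar0,u,m),$$
$$q(\mathit{Inc}\,v,u,\beta+w_2)\leftarrow\mathit{Pos}((\mathit{Inc}\,v)_3),\ q(v,u,\alpha),\ \mathit{Mul}(\alpha,\beta),\ q_a(v,u,w)$$
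compute the positive function $H_a$ given by $H_a(0,n)=1$ and $H_a(i+1,n)=rH_a(i,n)+a(i,n)$. There are primitive recursive $a,b,d$ such that
$$P_n(t)=\sum_{i<d(n)}\big(a(i,n)-b(i,n)\big)\,t^{d(n)-1-i}.$$
Then $P_n(r)=H_a(d(n),n)-H_b(d(n),n)$. This is computed by two compositions and a clause $q(u,\alpha-\beta)\leftarrow q'(u,\alpha),q''(u,\beta)$.

For constants $P_n=a(n)-b(n)$, we use $q(u,w_2-w_2')\leftarrow q_a(u,w),q_b(u,w')$ instead. ∎

Let $\mathcal T$ be a tree of polynomials, and let $q_P,q_Z$ compute $P_n(r),Z_n(r)$. Write $\Gamma$ for the list of atoms
$$\mathit{Num}(u),\ \mathit{Pos}(f),\ \mathit{Pos}(u_1-f),\ q_P(u,\alpha),\ \mathit{Pos}(\alpha).$$
The system $\Pi_{\mathcal T}$ consists of the clauses for these predicates together with
$$\begin{aligned}
\mathit{Start}(m)&\leftarrow\mathit{Run}(m\bar1,f),\\
\mathit{Run}(u,f)&\leftarrow\Gamma,\ q_Z(u,0), &&\text{(stop)}\\
\mathit{Run}(u,f)&\leftarrow\Gamma,\ \mathit{Run}(u',2f),\ \mathit{Num}(\mathit{Dbl}\,u-u'), &&\text{(even)}\\
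\mathit{Run}(u,f)&\leftarrow\Gamma,\ \mathit{Run}(u',f'),\ \mathit{Num}(\mathit{Inc}\,\mathit{Dbl}\,u-u'). &&\text{(odd)}
\end{aligned}$$
Here $u'$ is an unconstrained triple of variables. The final $\mathit{Num}$-atoms allow us to discard almost all of the current vector. The number $f$ rules out an infinite tail of even steps.

**Proposition 6.** *Let $r\in(0,1)$.*

(a) *If $\Pi_{\mathcal T}$ has an $r$-solution with $T_{\mathit{Start}}\neq\emptyset$, then $r\in\mathit{Inf}(\mathcal T)\cup\mathit{Fin}(\mathcal T)$. If the solution is finite, then $r\in\mathit{Fin}(\mathcal T)$.*

(b) *If $r\in\mathit{Inf}(\mathcal T)\cup\mathit{Fin}(\mathcal T)$, then for every $\rho\in(0,1)$ some $\mathit{Start}$-atom has a $\rho$-small $r$-derivation. If $r\in\mathit{Fin}(\mathcal T)$, the derivation can be chosen finite.*

*Proof.* (a) Every $(u,f)\in T_{\mathit{Run}}$ satisfies $u\in T^+_{\mathit{Num}}$. Hence, by Lemma 4, $T_{\mathit{Run}}$ has an element of the form $(m\bar1,f)$.

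Consider any $(m\bar n,f)\in T_{\mathit{Run}}$. The atoms of $\Gamma$ give $0<f<m$ and $P_n(r)>0$. If the element is justified by (stop), then $Z_n(r)=0$.

If it is justified by (even), write $(u',2f)=\sum_j p_j(u^j,f_j)$ with $p_j>0$ and $(u^j,f_j)\in T_{\mathit{Run}}$. Then $m\,\overline{2n}$ is the sum of the vectors $p_ju^j$ and one more element of $T^+_{\mathit{Num}}$. Lemma 4 gives $u^j=m_j\overline{2n}$ with $m_j>0$ and $\sum_jp_jm_j<m$. Since $\sum_jp_jf_j=2f$, some $j$ satisfies $f_j/m_j\ge 2f/m$. We continue with this element.

If it is justified by (odd), the same use of Lemma 4 yields an element $(m'\,\overline{2n+1},f')$ of $T_{\mathit{Run}}$, with which we continue.

This produces a path open at $r$. If it stops, then $r\in\mathit{Fin}(\mathcal T)$. Otherwise, $T_{\mathit{Run}}$ is infinite. In that case there are infinitely many odd steps, because the ratio $f/m\in(0,1)$ at least doubles in every even step. Thus, $r\in\mathit{Inf}(\mathcal T)$.

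(b) Let $n_0,n_1,\ldots$ be a witnessing path. The main branch of the derivation consists of $\mathit{Start}(m_0)$ followed by the atoms $\mathit{Run}(m_i\bar n_i,f_i)$, where $m_0>m_1>\cdots$ and $0<f_i<m_i$.

Consider the other children of the $i$-th $\mathit{Run}$-node, including $\mathit{Num}((m_i-m_{i+1})\bar n_{i+1})$. Each of them is derived by a fixed finite derivation scaled by a factor in $(0,m_i]$. So we obtain $\rho$-smallness by choosing $m_0,m_1,\ldots$ successively small enough.

It remains to ensure that $f_{i+1}=2f_i$ in even steps. Every maximal block of even steps is finite, so we can start it with a value of $f$ small enough to keep $f_i<m_i$ throughout the block. ∎

## 5 Constructing the Formula $\varphi_\Pi$

We may assume that the predicates occurring in a clause are pairwise different. To achieve this, replace each occurrence of a predicate $q$ in a body by a fresh predicate $q'$ with the clause $q'(z)\leftarrow q(z)$. Solutions of the new system restrict to solutions of the old one. A $\rho^2$-small derivation in the old system yields a $\rho$-small derivation in the new one.

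In this section, all chains are halting chains. Let $\mu_s(\varphi)$ be the probability that a run from $s$ visits $\varphi$ and never visits $h$, and let $\delta(s)=r-\mathbb P_s(\mathbf Fh)$. Then
$$s\models\langle\varphi\rangle\quad\text{iff}\quad\mu_s(\varphi)=\delta(s).\tag{1}$$
If $p_u$ is the probability that $u$ is the first $\varphi$-state on a run from $s$, then
$$\mu_s(\varphi)=\sum_u p_u\,\big(1-\mathbb P_u(\mathbf Fh)\big).\tag{2}$$
We say that $s$ *sees* $\varphi$ if $\mu_s(\varphi)>0$. Equivalently, $s$ can reach a $\varphi$-state $u$ with $\mathbb P_u(\mathbf Fh)<1$.

A state $s$ is *critical* if $\delta(s)=0$. In a critical state, $\langle\varphi\rangle$ says that $\varphi$ is not seen. So the same operator serves as a qualitative one in critical states and as a measuring device elsewhere.

### 5.1 Defining the gates

We need $N$ mutually exclusive events, where $N$ is fixed in Section 5.2. Put $\tau_0\equiv\langle\mathit{false}\rangle$, which defines the critical states, and $\tau_{i+1}\equiv\neg\tau_0\wedge\langle\tau_i\rangle$. With $j,k$ ranging over $\{1,\ldots,N\}$, let
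$$\mathit{Top}_k\equiv\tau_0\wedge\neg\langle\tau_k\rangle\wedge\langle\tau_{k+1}\rangle,\qquad
\mathit{Gate}_k\equiv\mathit{Top}_k\wedge\bigwedge_{j\ne k}\langle\mathit{Top}_j\rangle .$$
A state satisfying $\mathit{Gate}_k$ is a *gate of index $k$*. Gates are critical, and no gate can reach a gate of a different index. We put $\gamma_s(k)=\mu_s(\mathit{Gate}_k)$ and $\mathit{Gate}_Y\equiv\bigvee_{k\in Y}\mathit{Gate}_k$. Then
$$\mu_s(\mathit{Gate}_Y)=\sum_{k\in Y}\gamma_s(k).$$

A state is *undecided* if it sees gates of two different indexes. No undecided state is reachable from a gate. Suppose that all $\varphi$-states are undecided and that $\mu_s(\varphi\vee\mathit{Gate}_k)=\mu_s(\varphi)$. Then almost every run that visits $\mathit{Gate}_k$ and avoids $h$ also visits $\varphi$, and it must do so before visiting any gate. With $p_u$ as in (2), the Markov property gives
$$\gamma_s(k)=\sum_u p_u\,\gamma_u(k).\tag{3}$$

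### 5.2 Encoding vectors

Let $\mathbb R^D=\bigoplus_qV_q$ have one block of coordinates for each predicate, and let $\iota_q$ place a vector into the block $V_q$. For a clause $C$ written as in Section 3, define the subspace
$$E_C=\Big\{\iota_q\ell_0z-\sum_{i=1}^k\iota_{q_i}\ell_iz\ \Big|\ z\text{ arbitrary}\Big\}.$$
Describe each of the subspaces $\{0\}$, $V_q$, $E_C$ by finitely many equations $c\cdot x=0$ with $c\in\mathbb Z^D$. Let $K\ge2$ bound $\|c\|_1$ for all these $c$.

The $N$ gate indexes consist of three special indexes $\mathit{pad},a,b$ and a set $W$. Every $w\in W$ has a *tag* $c(w)\in\{0,\pm e_1,\ldots,\pm e_D\}$, where the $e_i$ are the unit vectors. Every tag is used exactly $K+1$ times. For $Y\subseteq W$, let $c(Y)=\sum_{w\in Y}c(w)$.

For each $c\in\mathbb Z^D$ with $\|c\|_1\le K$, fix a $K$-element set $Y$ with $c(Y)=c$, and put $[c]\equiv\mathit{Gate}_{Y\cup\{\mathit{pad}\}}$. Furthermore, let
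$$\mathit{Bal}\equiv\neg\langle\mathit{Gate}_{\mathit{pad}}\rangle\wedge\bigwedge_{|Y|=K,\ c(Y)=0}\langle\mathit{Gate}_{Y\cup\{\mathit{pad}\}}\rangle .$$

**Lemma 7.** *We have $s\models\mathit{Bal}$ iff there are $\eta>0$ and $x\in\mathbb R^D$ such that*
$$\gamma_s(\mathit{pad})=\delta(s)-K\eta,\qquad\gamma_s(w)=\eta+c(w)\cdot x\quad\text{for all }w\in W.$$

*Proof.* Define $\eta$ by the first equation, and let $y_w=\gamma_s(w)-\eta$. By (1), $\mathit{Bal}$ says that $\eta\neq0$ and that $\sum_{w\in Y}y_w=0$ whenever $|Y|=K$ and $c(Y)=0$. This proves the "if" direction.

Conversely, the $K$-element sets of indexes with tag $0$ force $y_w=0$ for all $K+1$ such indexes. In particular, $\eta$ is a probability, so $\eta>0$. Now take any $w,w'$ with tags $e_i,-e_i$, together with $K-2$ indexes with tag $0$. This gives $y_w=-y_{w'}$. Hence, $y_w$ has a common value $x_i$ on the indexes with tag $e_i$, and the value $-x_i$ on those with tag $-e_i$. ∎

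We write $x[s]$ for the vector $x$ of Lemma 7. Each coordinate of $x[s]$ is a difference of two fixed entries of $(\gamma_s(w))_{w\in W}$. A state $s$ satisfying $\mathit{Bal}$ is undecided and not critical, and
$$\mu_s([c])=\delta(s)+c\cdot x[s].\tag{4}$$
For each of our subspaces $V$, let $\mathit{In}_V$ be the conjunction of $\mathit{Bal}$ and all $\langle[c]\rangle$, where $c$ ranges over the equations of $V$. By (1) and (4), $\mathit{In}_V$ says that $\mathit{Bal}$ holds and $x[s]\in V$. Finally, we put
$$\mathit{At}_q\equiv\mathit{In}_{V_q}\wedge\neg\mathit{In}_{\{0\}},\qquad\mathit{Exit}_C\equiv\mathit{In}_{E_C}\wedge\bigwedge_q\neg\mathit{In}_{V_q}.$$

### 5.3 Simulating the predicates

Let $C$ be a clause with body predicates $q_1,\ldots,q_k$. Put
$$\mathit{Next}_C\equiv\mathit{Exit}_C\vee\mathit{At}_{q_1}\vee\cdots\vee\mathit{At}_{q_k}.$$
The disjuncts are mutually exclusive. Let $\mathit{Next}_C^i$ be the same formula without $\mathit{At}_{q_i}$, and define
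$$\mathit{Step}_C\equiv\langle\mathit{Next}_C\rangle\wedge\langle\mathit{Next}_C\vee\mathit{Gate}_W\rangle\wedge\bigwedge_{i=1}^k\neg\langle\mathit{Next}_C^i\rangle .$$
For a non-basic $q$, let $\mathit{Ok}_q$ be the disjunction of $\mathit{Step}_C$ over all clauses with head predicate $q$.

Let $e$ be the unit vector of $V_{\mathit{Pos}}$, and let $e',e''$ be those of $V_{\mathit{Mul}}$. We put
$$\begin{aligned}
\mathit{Ok}_{\mathit{Pos}}&\equiv\langle[-e]\vee\mathit{Gate}_a\rangle,\\
\mathit{Coin}&\equiv\tau_0\wedge\Diamond\mathit{Gate}_a\wedge\neg\langle\mathit{Gate}_b\rangle\wedge\langle\mathit{Gate}_{W\cup\{\mathit{pad}\}}\rangle,\\
\mathit{Ok}_{\mathit{Mul}}&\equiv\langle[-e']\vee\mathit{Coin}\rangle\wedge\langle[-e']\vee\mathit{Coin}\vee\mathit{Gate}_a\rangle\wedge\langle[-e'']\vee\mathit{Gate}_a\rangle .
\end{aligned}$$
The resulting formula is
$$\varphi_\Pi\equiv\tau_0\wedge\neg\langle\mathit{At}_{\mathit{Start}}\rangle\wedge\Big\langle\bigvee_q(\mathit{At}_q\wedge\neg\mathit{Ok}_q)\Big\rangle .$$
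The only unguarded use of $\Diamond$ is in $\mathit{Coin}$, which does not occur when $\mathit{Mul}$ is absent.

### 5.4 Justifying the correctness of $\varphi_\Pi$

*Proof of Proposition 3(a).* Let $s_0\models\varphi_\Pi$, and consider only states reachable from $s_0$. Since $s_0$ is critical, some state satisfies $\mathit{At}_{\mathit{Start}}$. States satisfying $\mathit{Bal}$ avoid $h$ with positive probability, so every state satisfying $\mathit{At}_q$ satisfies $\mathit{Ok}_q$. Define
$$T_q=\{v\mid x[s]=\iota_qv\text{ for some }s\models\mathit{At}_q\}.$$
These sets are finite if the chain is. We show that they form an $r$-solution. Fix $s\models\mathit{At}_q$ with $x[s]=\iota_qv$, and note that $v\ne0$.

*Case $q=\mathit{Pos}$.* By (1) and (4), $\delta(s)-v+\gamma_s(a)=\delta(s)$. Hence, $v=\gamma_s(a)$, and so $v>0$.

*Case $q=\mathit{Mul}$.* A $\mathit{Coin}$-state is critical and sees both $\mathit{Gate}_a$ and $\mathit{Gate}_b$, so it is undecided. It cannot reach $\mathit{Gate}_{W\cup\{\mathit{pad}\}}$. Therefore, no run visits both $\mathit{Coin}$ and $[-e']$. The first and third conjuncts of $\mathit{Ok}_{\mathit{Mul}}$ now give $v_1=\mu_s(\mathit{Coin})$ and $v_2=\gamma_s(a)$.

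No run visits both $\mathit{Gate}_a$ and $[-e']$, so the first two conjuncts give $\mu_s(\mathit{Coin}\vee\mathit{Gate}_a)=\mu_s(\mathit{Coin})$. Every $\mathit{Coin}$-state $u$ reaches $\mathit{Gate}_a$ with probability $r$. Since gates are critical, (2) gives $\gamma_u(a)=r(1-r)$. Applying (2) and (3) with $\varphi=\mathit{Coin}$, we obtain
$$v_1=(1-r)\sum_up_u,\qquad v_2=r(1-r)\sum_up_u .$$
Thus, $v_2=rv_1$, and $v_1>0$ because $v\neq0$.

*Case of a non-basic $q$.* Let $s\models\mathit{Step}_C$. Let $p_u$ be the probability that $u$ is the first $\mathit{Next}_C$-state on a run from $s$. Partition the states with $p_u>0$ into the set $U_0$ of those satisfying $\mathit{Exit}_C$ and the sets $U_i$ of those satisfying $\mathit{At}_{q_i}$. For $i\geq1$, the set $U_i$ is non-empty. Otherwise, $\mu_s(\mathit{Next}^i_C)=\mu_s(\mathit{Next}_C)$, contrary to $\mathit{Step}_C$.

By the first two conjuncts of $\mathit{Step}_C$, equation (3) applies to all indexes in $W$. Hence,
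$$\iota_qv=\sum_{u\in U_0}p_u\,x[u]+\sum_{i=1}^k\sum_{u\in U_i}p_u\,x[u].$$
All series converge absolutely, as $\|x[u]\|_\infty\le1$. The first sum lies in $E_C$, so it equals $\iota_q\ell_0z-\sum_i\iota_{q_i}\ell_iz$ for some $z$. Comparing the blocks, we get
$$v=\ell_0z,\qquad\iota_{q_i}\ell_iz=\sum_{u\in U_i}p_u\,x[u].$$
A convex subset of a finite-dimensional space contains all convergent countable convex combinations of its points [12]. The set $T^+_{q_i}$ is convex and closed under positive scaling. Therefore, $\ell_iz\in T^+_{q_i}$ for all $i$. ∎

Part (b) of Proposition 3 is proven by an explicit construction in Appendix B.

## 6 The Undecidability and Definability Results

Write $\varphi_{\mathcal T}$ for the formula constructed from $\Pi_{\mathcal T}$. Propositions 3 and 6 give
$$\mathit{Spec}(\varphi_{\mathcal T})=\mathit{Inf}(\mathcal T)\cup\mathit{Fin}(\mathcal T),\qquad\mathit{FSpec}(\varphi_{\mathcal T})=\mathit{Fin}(\mathcal T).\tag{5}$$
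For constant trees, we use the clauses without $\mathit{Mul}$, so $\varphi_{\mathcal T}$ is guarded. Proposition 1(b) now answers our first question.

**Theorem 8.** *For every real $r\in(0,1)$, satisfiability for $\mathcal L$ at $r$ is $\Sigma^1_1$-hard, and finite satisfiability is $\Sigma^0_1$-hard. This holds both over all Markov chains and over halting chains. The reductions do not depend on $r$.*

For thresholds $0$ and $1$, both problems are decidable [1]. This includes step-bounded until, which unfolds into qualitative next operators. We obtain a dichotomy.

**Corollary 9.** *Let $\Theta\subseteq[0,1]\cap\mathbb Q$, and consider PCTL with all comparisons and with thresholds from $\Theta$. If $\Theta\subseteq\{0,1\}$, then satisfiability and finite satisfiability are decidable. Otherwise, they are $\Sigma^1_1$-hard and $\Sigma^0_1$-hard, respectively.*

The next theorem answers our second question.

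**Theorem 10.** *Let $A,B\subseteq(0,1)$. There is $\varphi\in\mathcal L$ with $\mathit{Spec}(\varphi)=A$ and $\mathit{FSpec}(\varphi)=B$ iff $A$ is $\Sigma^1_1$, $B$ is enumerably semialgebraic, and $B\subseteq A$. The formula is computable from descriptions of $A$ and $B$.*

*Proof.* Sufficiency follows from (5) and Proposition 1(a).

For necessity, $B\subseteq A$ is clear. A countable chain, together with truth values for the subformulae of $\varphi$ in all states, can be coded by one real. A reachability probability is the supremum of finite sums of finite products of transition probabilities. So the correctness of the code is an arithmetical condition on the code and $r$. Hence, $\mathit{Spec}(\varphi)$ is $\Sigma^1_1$, uniformly in $\varphi$.

For finite models, enumerate all finite transition graphs together with truth values for the subformulae. For a given graph, the reachability probabilities are the unique solutions of the standard linear systems. So the existence of suitable transition probabilities is a first-order condition on $r$ over the real field. By effective quantifier elimination [14], $\mathit{FSpec}(\varphi)$ is enumerably semialgebraic. ∎

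The same characterization holds for full PCTL over all Markov chains, with one threshold parameter and any additional rational thresholds. The proof of necessity is unchanged. For sufficiency, add the conjunct $\mathbf G_{=1}(h\Rightarrow\mathbf G_{=1}h)$.

**Corollary 11.** *Over halting chains, the following holds for $\mathcal L$.*

(a) *For all distinct $r,r'\in(0,1)$, some formula has a finite model at $r$ and no model at $r'$.*

(b) *The spectra include $\{1/\pi\}$, the set of transcendental numbers in $(0,1)$, and a non-Borel set.*

(c) *Deciding whether a formula is satisfiable at every $r\in(0,1)$ is $\Pi^1_2$-complete.*

*Proof.* For (a), let $A=B$ be a rational interval containing $r$ but not $r'$. For (b), the first two sets are arithmetical, and non-Borel $\Sigma^1_1$ sets exist [11].

The upper bound in (c) follows from the uniform $\Sigma^1_1$ definition of $\mathit{Spec}(\varphi)$. For hardness, identify $\mathbb N^{\mathbb N}$ with the irrationals in $(0,1)$ by continued fractions. Every $\Pi^1_2$ set of integers then has the form $\{i\mid A_i=(0,1)\}$, where the sets $A_i$ are uniformly $\Sigma^1_1$ and contain all rationals of $(0,1)$. Apply Theorem 10 to $A_i$ and $B=\emptyset$. ∎

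## 7 Conclusions

The high undecidability of PCTL needs no relation between different thresholds, and no observable event other than termination. Any one threshold strictly between $0$ and $1$ suffices, and different thresholds give different logics.

Our construction relies on exact equality. It therefore applies when both $\mathbf F_{\ge r}$ and $\mathbf F_{>r}$ are available. We do not know whether satisfiability is decidable when just one of these two is the only temporal operator.

## Appendix A: A Proof of Proposition 1

We identify nodes with their binary expansions. A bit string $0^{k_0}1\cdots0^{k_i}1\,0^l$ *codes* the sequence $k_0,\ldots,k_i$, and a string of zeros codes the empty sequence. Infinite strings with infinitely many ones thus correspond to the elements of $\mathbb N^{\mathbb N}$. Polynomials that are not specified below equal $1$.

(a) There is a recursively enumerable set of *forbidden pairs* $(I,\sigma)$, where $I$ is an open rational interval and $\sigma\in\mathbb N^*$, with the following property. We have $r\in A$ iff there is $\alpha\in\mathbb N^{\mathbb N}$ such that no forbidden pair has $r\in I$ and $\sigma$ a prefix of $\alpha$.

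Consider a node $n=10y$, where $y$ codes $k_0,\ldots,k_i$. Decode each $k_j$ as a pair $(\alpha_j,d_j)\in\mathbb N^2$, and let $J_j$ be the open interval with center $d_j2^{-j}$ and radius $2^{-j}$. Suppose that the first $n$ steps of the enumeration produce a forbidden pair $(I,\sigma)$ where $J_i\subseteq I$ and $\sigma$ is a prefix of $\alpha_0\cdots\alpha_i$. Then we put $P_n=-1$. Otherwise, we put $P_n(t)=1-(2^it-d_i)^2$, which is positive exactly on $J_i$.

If $\alpha$ witnesses $r\in A$, then any choice of intervals $J_j\ni r$ gives an open path with infinitely many odd nodes. Conversely, along such a path through the node $10$, all $J_j$ contain $r$. Every open interval containing $r$ contains almost all $J_j$. Hence, the coded sequence $\alpha$ witnesses $r\in A$.

A semialgebraic subset of the line decomposes effectively into algebraic points and open intervals. An algebraic point is the only root of an integer polynomial in some rational open interval. An open interval is the union of its rational open subintervals. Hence,
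$$B=\bigcup_k\{t\in(0,1)\mid P'_k(t)>0,\ Z'_k(t)=0\}$$
for a recursively enumerable list of pairs of integer polynomials, where $Z'_k$ may be zero. Padding with the pair $(-1,1)$ makes the list primitive recursive. Assign $(P_k',Z_k')$ to the node $110^k1$, and put $P_n=-1$ for all its proper descendants. Then $\mathit{Inf}(\mathcal T)=A$ and $\mathit{Fin}(\mathcal T)=B$.

(b) The existence of an infinite branch in a given primitive recursive subtree of $\mathbb N^*$ is $\Sigma^1_1$-complete (see [11]). Put $P_{1y}=-1$ whenever the sequence coded by $y$ is outside the subtree. Then $\mathit{Fin}(\mathcal T)=\emptyset$, and $\mathit{Inf}(\mathcal T)\ne\emptyset$ iff the subtree has an infinite branch.

For the second claim, put $Z_n=0$ whenever a given Turing machine halts within $n$ steps. Then $\mathit{Fin}(\mathcal T)\ne\emptyset$ iff the machine halts. ∎

## Appendix B: A Proof of Proposition 3(b)

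**The gates.** The chain has two absorbing states $H$ and $L$, and only $H$ satisfies $h$. It also has states $t_0,\ldots,t_N$. The state $t_0$ moves to $H,L$ with probabilities $r,1-r$. The state $t_{k+1}$ moves to $t_k,H,L$ with probabilities $r/2,r/2,1-r$.

Among these states, $\tau_j$ holds exactly in $t_j$, and $\tau_{N+1}$ holds nowhere. Indeed, no formula $\langle\psi\rangle$ holds in $H$ or $L$, and only $t_0$ is critical. Assuming the claim for $j$, the probability of $\mathbf F(h\vee\tau_j)$ in $t_{k+1}$ is $1$ if $j=k+1$, is $r$ if $j=k$, and is below $r$ otherwise. This proves the claim for $j+1$.

For $1\le k\le N$, add a state $g_k$ that moves to $t_k$ with probability $(1-r)/(1-\mathbb P_{t_k}(\mathbf Fh))<1$, and to $H$ otherwise. It is critical and sees $\tau_j$ iff $j\le k$. Since $t_0$ satisfies no $\mathit{Top}_j$, the state $g_k$ is a gate of index $k$. Add a state $\mathit{coin}$ that moves to $g_a,g_b$ with probabilities $r,1-r$. It is the only state so far that satisfies $\mathit{Coin}$.

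None of these states satisfies $\mathit{Bal}$. The state $\mathit{coin}$ and all states added below can reach two different $g_k$. So the $g_k$ are the only gates.

**Direct moves.** Let $\kappa$ be the maximal length of a clause body, and put
$$\delta_0=\frac{r(1-r)}2,\quad p=\frac{\delta_0}{1-r+\delta_0},\quad\eta_1=\frac{\delta_0}{|W|+1},\quad\eta_0=\frac{p\eta_1}2,\quad\rho=\frac{p\eta_0}{2\kappa}.$$
Let $\gamma\in\mathbb R^N$ be non-negative with sum $|\gamma|\le2\delta_0$. The distribution $\mathit{Dir}(\gamma)$ is given by
$$g_k\mapsto\frac{\gamma(k)}{1-r},\qquad L\mapsto1-r+\delta_0-|\gamma|,\qquad H\mapsto r-\delta_0-\frac{r|\gamma|}{1-r}.$$
These numbers sum to $1$, and the last two are positive. An undecided state $s$ moving according to $\mathit{Dir}(\gamma)$ has $\gamma_s=\gamma$ and $\delta(s)=\delta_0$.

For $\|x\|_\infty\le\eta\le\eta_1$, let $\gamma^{\eta,x}$ have the entry $\eta+c(w)\cdot x$ at $w\in W$, the entry $\delta_0-K\eta$ at $\mathit{pad}$, and zeros at $a,b$. This vector is non-negative and depends affinely on $(\eta,x)$. Its sum is $\delta_0+(|W|-K)\eta\le2\delta_0-\eta_1$.

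**The derivation.** Take a $\rho$-small $r$-derivation of a $\mathit{Start}$-atom, and add its nodes as states. For a node $s$ of depth $n$ labeled by $q(v)$, put $x_s=\rho^{-n}\iota_qv$. Then $\|x_s\|_\infty\le\rho\le\eta_0$.

Let $s$ be a leaf, and let $\xi>0$ be the first coordinate of $\rho^{-n}v$. Then $s$ moves according to $\mathit{Dir}(\gamma)$, where $\gamma$ is $\gamma^{\eta_0,x_s}$ with the entry at $a$ changed to $\xi$. If $s$ is a $\mathit{Mul}$-leaf, its transition to $g_a$ is redirected to $\mathit{coin}$. This does not change $\delta(s)$, because $\mathit{coin}$ is critical.

Let $s$ be an inner node that uses a clause $C$ and has the children $s_1,\ldots,s_k$. Put
$$p'=p-k\rho,\qquad\eta'=\frac{(1-k\rho)\eta_0}{p'},\qquad x'=\frac{x_s-\rho\sum_ix_{s_i}}{p'}.$$
We have $p/2\le p'\le 1-k\rho$, and hence $\eta_0\le\eta'\le\eta_1$. The vectors $x_s,x_{s_1},\ldots,x_{s_k}$ lie in different blocks, so $\|x'\|_\infty\le2\rho/p\le\eta_0$. Moreover, $x'$ belongs to $E_C$ and has at least two non-zero blocks.

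Add a fresh *exit state* $s'$ moving according to $\mathit{Dir}(\gamma^{\eta',x'})$. The state $s$ moves to each $s_i$ with probability $\rho$, and to $s'$ with probability $p'$. With the remaining probability $1-p$, it moves according to $\mathit{Dir}(\gamma^{0,0})$.

Finally, add a state $s_0$ that moves to the root of the derivation with probability $(1-r)/(1-r+\delta_0)$, and to $H$ otherwise. The result is a halting chain, which is finite if the derivation is finite.

**Verification.** At every inner node,
$$(\eta_0,x_s)=\rho\sum_i(\eta_0,x_{s_i})+p'\,(\eta',x')+(1-p)\,(0,0).$$
So the values $\delta(s)=\delta_0$ and $\gamma_s(j)=\gamma^{\eta_0,x_s}(j)$, for $j\in W\cup\{\mathit{pad}\}$, satisfy the one-step equations of the chain at all nodes. These equations have only one bounded solution, since a node moves to another node with probability at most $p<1$. They are therefore the true values.

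By Lemma 7, every node labeled by $q(v)$ satisfies $\mathit{At}_q$, and every exit state satisfies its formula $\mathit{Exit}_C$. The state $s_0$ is critical. Hence, the nodes are the only states satisfying some $\mathit{At}_q$. It remains to check $\mathit{Ok}_q$ at the nodes.

- At a $\mathit{Pos}$-leaf, $\gamma_s(a)=\xi$. Hence, $\mathit{Ok}_{\mathit{Pos}}$ holds by (4).
- At a $\mathit{Mul}$-leaf, $\mu_s(\mathit{Coin})=\xi$ and $\gamma_s(a)=r\xi$, and $g_a$ is reached only through $\mathit{coin}$. Hence, $\mathit{Ok}_{\mathit{Mul}}$ holds by (4).
- At an inner node, a run visits $\mathit{Next}_C$ iff its first move is to one of $s_1,\ldots,s_k,s'$. Thus, $\mu_s(\mathit{Next}_C)=p(1-r+\delta_0)=\delta_0$. No other run visits $\mathit{Gate}_W$, because $\gamma^{0,0}$ vanishes on $W$. The run $s,s_i,L,L,\ldots$ has positive probability and visits $\mathit{Next}_C$ but not $\mathit{Next}^i_C$, so $\mu_s(\mathit{Next}_C^i)<\delta_0$. Hence, $\mathit{Step}_C$ holds.

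The critical state $s_0$ sees $\mathit{At}_{\mathit{Start}}$ and sees no $\mathit{At}_q\wedge\neg\mathit{Ok}_q$. Therefore, $s_0\models\varphi_\Pi$. ∎
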